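# Repeated Arms in Pure Exploration with Structured Preference Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best-arm identification when arms have $d$-dimensional features and a query of $K$ arms returns a multinomial logit winner. We ask how much a static allocation gains from a larger $K$, and whether it matters that a query may contain the same arm several times. Let $B$ be the range of the utilities and $\Delta$ the lead of the best arm. For $d\gtrsim B^3$ and small error probability $\delta$, we prove that the minimax sample complexity of static allocations with repetition is
$$\Theta\Big(\frac{d}{\Delta^2}\Big(B+\frac{e^B}{K}\Big)\log\frac1\delta\Big).$$
The speedup is therefore linear in $K$ up to $K\approx e^B/B$, where it stops. Two distinct arms per query suffice to attain it. Without repetition the speedup all but disappears: for every $\gamma>0$ and $d\ge C_\gamma e^{\gamma B}$, static allocations of distinct arms need $\Omega_\gamma(d\,e^{(1-\gamma)B}\Delta^{-2}\log\frac1\delta)$ queries, however large the queries are.

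## 1 Introduction

In the linear multinomial logit (MNL) bandit of Gupta, Saha and Katariya (2021), an agent displays $K$ arms and sees which one a user picks. Utilities are linear in known features, and the agent must find the arm of highest utility. Their main algorithm is a *static allocation*: feedback decides when it stops, but not what it displays. Such allocations are needed whenever queries must be prepared before any answer arrives, as in a survey or a single round of annotation.

They bound its sample complexity by $\tilde O(d^2/(\kappa^2K\Delta^2))$. The curvature constant $\kappa$ depends on the queries, and hence on $K$, so this does not tell us whether larger queries help. Moreover, their algorithm fills the $K$ positions separately and can repeat an arm, whereas their lower bound counts sets of distinct arms. This suggests a question: *what does a static allocation gain from $K$, and does the gain depend on repetition?*

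Our first answer is the minimax rate in the abstract (Corollary 1). Showing many copies of one arm against a few copies of another shifts the log-odds by a known amount. A fixed ladder of such handicaps makes a lopsided comparison informative without knowing who is ahead. This gives an upper bound for every arm set, with no curvature assumption (Theorem 2). A matching lower bound shows that no other use of the $K$ positions does better (Theorem 3).

Our second answer is that repetition accounts for essentially all of the worst-case gain (Theorem 4). One might expect to replace copies of a weak arm by many different weak arms. To rule this out, we construct a low-dimensional family of utilities under which no large fixed set of arms is reliably weak. For example, let $B=\alpha\log d$ with $\alpha,\Delta,\delta$ fixed. On our arm sets, static allocations then have the following complexities.

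| Queries | Samples |
|---|---|
| Pairs | $d^{1+\alpha\pm o(1)}$ |
| Sets of distinct arms, of any size | $d^{1+\alpha\pm o(1)}$ |
| Size $K\ge d^\alpha$, with repetition | $O(d\log^2 d)$ |

**Related work.** Static allocations with numerical rewards were studied by Soare et al. (2014) and, in a minimax sense, by Maiti et al. (2026). The range $B$ plays no role there. Scheid et al. (2025) give nearly optimal static designs for pairs when arms and parameter lie in the unit ball, so that $B$ is constant.

For arms without features, Saha and Gopalan (2019) show that larger subsets do not improve the adaptive minimax rate under winner feedback. Chierichetti et al. (2026) find that pairs are nearly optimal for learning a whole MNL model, even non-adaptively. Lee et al. (2025) obtain a gain from larger subsets, but use adaptive queries and full rankings. Jun et al. (2021) and Lee and Oh (2026) remove curvature from the leading term in logistic and MNL pure exploration by choosing the design after a pilot estimate. Jun et al. also give a curvature-dependent lower bound for logistic bandits. We know of no earlier work that determines the static rate in $B$ and $K$, or that separates sets from multisets. Borrowed tools are credited where they are used.

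## 2 Problem Setting

Write $[n]=\{1,\dots,n\}$ and $\sigma(z)=1/(1+e^{-z})$. The letters $c,C$ denote positive universal constants, and $c_\gamma,C_\gamma$ depend only on $\gamma$. Their values may change between occurrences.

The agent knows a set $\mathcal A\subset\mathbb R^d$ of $N\ge2$ arms. Arm $a$ has utility $u(a)=\langle\theta^*,a\rangle$, with $\theta^*$ unknown. An *action* is a nonempty multiset $S$ of at most $K\ge2$ arms. Each entry $a$ of $S$ wins with probability $e^{u(a)}/\sum_{a'\in S}e^{u(a')}$, where the sum counts multiplicities. Outcomes are independent given the actions. Our algorithm uses exactly $K$ entries.

Fix $B\ge1$, $0<\Delta\le1$ and $0<\delta\le1/20$, all known to the agent. We call $\theta^*$ *admissible* if $\max_{\mathcal A}u-\min_{\mathcal A}u\le B$ and the best arm leads every other arm by at least $\Delta$.

A *static* algorithm chooses its whole sequence of actions in advance, possibly at random. Its stopping time $\tau$ and its answer may depend on the feedback. It is *$\delta$-correct* if, for every admissible $\theta^*$, it stops and returns the best arm with probability at least $1-\delta$. Define
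$$T(\mathcal A,K,R)=\inf\ \sup_{\theta^*\text{ admissible}}\mathrm E_{\theta^*}[\tau].$$
The infimum is over $\delta$-correct static algorithms whose actions contain each arm at most $R$ times. Thus $R=1$ requires distinct arms and $R=K$ imposes no restriction. Finally, put
$$\Phi=B+\frac{e^B}{K},\qquad \Lambda=\min\{d,\log N\}+\log\frac1\delta .$$

## 3 Confidence Bound

We first estimate one difference $x=u(a)-u(a')$. If an action has $i$ copies of $a$ and $K-i$ copies of $a'$, then a copy of $a$ wins with probability
$$\sigma(x+h_i),\qquad h_i=\log\frac{i}{K-i}.$$
We call this outcome a win and the other a loss. The comparison is most informative when $h_i\approx-x$. Since $x$ is unknown, we spread the handicaps out, much as doses are spread out in robust logistic design (Chaloner and Larntz, 1989).

The *inner rungs* are a maximal subset of $\{h_1,\dots,h_{K-1}\}\cap[-B-1,B+1]$ with pairwise distances at least $1$. The two *end rungs* are $\pm\log(K-1)$, and are treated separately even if values coincide. For an integer $k\ge1$, an inner rung has sample size $150k$ and an end rung has sample size $32k\lceil e^B/(K-1)\rceil$.

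**Procedure** $\texttt{Ladder}(a,a',B,k)$

1. At every rung, collect a pilot sample and a main sample, each of the stated size.
2. Select the first rung $h$ whose pilot has at least $8k$ wins and $8k$ losses. Fail if there is none, or if its main sample has fewer than $k$ wins or fewer than $k$ losses.
3. Place the outcomes of that main sample at the arrival times of an independent, simulated Poisson process of rate $1$. Let $t_+$ and $t_-$ be the times of the $k$th win and the $k$th loss.
4. Return $\hat x=\log(t_-/t_+)-h$.

All queries occur in Step 1, so the procedure is static. It uses $O(k\Phi)$ actions. Step 3 applies the Poisson thinning device of Huber (2017) to both outcomes. It makes the error symmetric and independent of $x$, so that no bias accumulates when estimates are combined.

**Theorem 1.** *For every $x\in\mathbb R$ there is a random variable $Z$ such that $\hat x=x+Z$ whenever the procedure does not fail, and*
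$$\mathrm E\,e^{\lambda Z}\le e^{3\lambda^2/k}\quad\text{for }|\lambda|\le k/2.$$
*If $|x|\le B$, the procedure fails with probability at most $244e^{-k/4}$.*

The proof is in Appendix A. Let $\mathbf Z$ collect the errors of independent calls. For $\|w\|_2\le1$ and $0<\epsilon\le1$, Markov's inequality with $\lambda=k\epsilon/6$ gives
$$\mathrm P(\langle w,\mathbf Z\rangle>\epsilon)\le e^{-k\epsilon^2/12}.\tag{1}$$

## 4 Algorithm

### 4.1 Action-Selection Strategy

Let $\mathcal G=\{a-a':a,a'\in\mathcal A\}$. We work in its span, which has dimension $r\le\min\{d,N-1\}$. Choose $g_1,\dots,g_{2r}\in\mathcal G$, with repetition allowed, to maximize the determinant of $V=\sum_jg_jg_j^\top$. Write $g_j=a_j-a_j'$. These vectors form a volumetric spanner (Hazan and Karnin, 2016), by the following known exchange argument (see Bhaskara et al., 2023).

**Lemma 1.** *Every $g\in\mathcal G$ satisfies $g^\top V^{-1}g\le1$.*

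*Proof.* The numbers $g_j^\top V^{-1}g_j$ sum to $r$, so one of them is at most $1/2$. Replacing that $g_j$ by $g$ multiplies the determinant by
$$(1-g_j^\top V^{-1}g_j)(1+g^\top V^{-1}g)+(g_j^\top V^{-1}g)^2.$$
By maximality this is at most $1$. ∎

**Algorithm** $\texttt{BAI-Ladder}(\epsilon,\delta)$

1. Set $k=\lceil C\Lambda/\epsilon^2\rceil$.
2. For $j\in[2r]$, compute $\hat x_j=\texttt{Ladder}(a_j,a_j',B,k)$, using $\hat x_j=0$ on failure.
3. Return $\hat\theta=V^{-1}\sum_j\hat x_jg_j$.

### 4.2 Stopping Criterion

We run the algorithm once with $\epsilon=\Delta/2$ and return an arm maximizing $\langle\hat\theta,a\rangle$.

If $\Delta$ is unknown, concatenate runs with $\epsilon_\ell=2^{-\ell}$ and $\delta_\ell=\delta/(2\ell^2)$ for $\ell\ge1$. Stop when one arm's estimated lead over all others exceeds $\epsilon_\ell$. This allocation is still static. By Theorem 2 below, with probability at least $1-\delta$ it is correct and stops no later than the first run with $2\epsilon_\ell<\Delta$.

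## 5 Analysis

### 5.1 Sample Complexity - Upper Bound

**Theorem 2.** *Suppose the utilities have range at most $B$, and let $0<\epsilon\le1$. The algorithm uses at most $Cd\Phi\Lambda/\epsilon^2$ actions. With probability at least $1-\delta$, it satisfies $|\langle\hat\theta-\theta^*,g\rangle|\le\epsilon$ for all $g\in\mathcal G$. Consequently, for every arm set,*
$$T(\mathcal A,K,K)\le Cd\Phi\Lambda/\Delta^2.$$

*Proof.* There are $2r$ calls of cost $O(k\Phi)$. Except with probability $488re^{-k/4}$, none fails. In that case
$$\langle\hat\theta-\theta^*,g\rangle=\langle w(g),\mathbf Z\rangle,\qquad w_j(g)=g^\top V^{-1}g_j.$$
Lemma 1 gives $\|w(g)\|_2^2=g^\top V^{-1}g\le1$. Since $\mathcal G=-\mathcal G$, (1) shows that some error exceeds $\epsilon$ with probability at most $N^2e^{-k\epsilon^2/12}$.

Every error is also at most $\|\mathbf Z\|_2$. The unit sphere of $\mathbb R^{2r}$ has a $1/2$-net of size at most $25^r$, so (1) gives $\mathrm P(\|\mathbf Z\|_2>\epsilon)\le25^re^{-k\epsilon^2/48}$. Take the smaller of the two bounds. As $\log r\le\min\{d,\log N\}$, our choice of $k$ makes the total error probability at most $\delta$. ∎

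### 5.2 Sample Complexity - Lower Bound

Our lower bounds share one construction. A set $U$ of weak arms contains one hidden strong arm $p$, which is nearly tied with a reference arm $o$. Shifting all utilities in $U$ by $\pm\Delta$ decides which of $p$ and $o$ is best. A static allocation rarely displays $p$, so it has to measure the shift through the weak arms.

Let $B\ge6$ and $b=B-5$. A *template* consists of a finite set $X$ with $8B^2\log|X|<d$, and a linear space $\mathcal F$ of real functions on $X$ that contains the constants and has dimension at most $d/2$. A *prior* is a random triple $(v,U,p)$ with
$$v\in\mathcal F,\qquad -b\le v\le0,\qquad p\in U\subseteq X,\qquad \mathbf 1_U\in\mathcal F.$$
Give weight $1$ to $p$ and to an extra element $o$, and weight $e^{v(x)}$ to every other $x\in X$. For an action $S$ on $X\cup\{o\}$, let $W_1$ and $W_0$ be the total weights of its entries inside and outside $U$. Define
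$$J(S)=\frac{W_0W_1}{(W_0+W_1)^2}.$$

**Lemma 2.** *Every template has an arm set $\mathcal A\subset\mathbb R^d$, indexed by $X\cup\{o\}$, with the following property. If a prior satisfies $\mathrm E\,J(S)\le\eta$ for every action of size at most $K$ and multiplicities at most $R$, then*
$$T(\mathcal A,K,R)\ge\frac{\log(1/\delta)}{3000\,\eta\Delta^2}.$$

The proof is in Appendix B.

**Theorem 3.** *Let $B\ge6$ and $d\ge CB^3$. There is a set $\mathcal A\subset\mathbb R^d$ of at most $d^2Be^B$ arms such that, for every $K$,*
$$T(\mathcal A,K,K)\ge c\,d\,\Phi\log(1/\delta)/\Delta^2.$$

*Proof.* Let $X$ consist of $m=\lfloor d/2\rfloor$ blocks, each of size $M=\lceil mBe^B\rceil$. Let $\mathcal F$ be the functions that are constant on each block. Then $|X|+1\le d^2Be^B$, so $d\ge CB^3$ implies $8B^2\log|X|<d$.

We use two priors. In both, $j$ is uniform in $[m]$, $U$ is block $j$, and $p$ is uniform in $U$, independently of $v$ given $j$. Fix an action $S$ with $s_i$ entries in block $i$ and $s_o$ copies of $o$.

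*The term $e^B/K$.* Take $v=-b\mathbf 1_U$. Then $W_0$ is a nonnegative integer, so $J\le W_1$. Also
$$\mathrm E[W_1\mid j]\le s_j(e^{-b}+1/M)\le2s_je^{-b}.$$
Averaging over $j$ gives $\mathrm EJ\le2Ke^{-b}/m$.

*The term $B$.* Given $j$, draw the block values of $v$ independently, with $v_j$ uniform on $[-b,-b/2]$ and all others uniform on $[-b,0]$. Put
$$\pi_i(v)=\frac{s_ie^{v_i}}{s_o+\sum_ls_le^{v_l}}.$$
By Markov's inequality, the multiplicity of $p$ in $S$ exceeds $s_je^{-b}$ with probability at most $e^b/M\le1/(mb)$. Otherwise $s_je^{v_j}\le W_1\le2s_je^{v_j}$, and so $J\le2\pi_j(1-\pi_j)$.

Let $\mathrm E'$ denote expectation when all $m$ block values are independent and uniform on $[-b,0]$. Since $\partial\pi_j/\partial v_j=\pi_j(1-\pi_j)\ge0$, integration over $v_j$ and then monotonicity give
$$\mathrm E[\pi_j(1-\pi_j)\mid j]\le\frac2b\,\mathrm E'\big[\pi_j|_{v_j=-b/2}\big]\le\frac4b\,\mathrm E'[\pi_j].$$
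The law defining $\mathrm E'$ does not depend on $j$, and $\sum_j\pi_j\le1$. Hence $\mathrm EJ\le9/(mb)$, whatever the size of $S$.

Apply Lemma 2 to both priors and take the larger bound, using $b\ge B/6$ and $e^b=e^{-5}e^B$. ∎

**Corollary 1.** *Let $B\ge6$, $d\ge CB^3$ and $N\ge d^2Be^B$. Then*
$$\sup_{\mathcal A\subset\mathbb R^d,\ |\mathcal A|\le N}T(\mathcal A,K,K)=\Theta\Big(\frac d{\Delta^2}\Big(B+\frac{e^B}K\Big)\log\frac1\delta\Big),$$
*with universal constants, in each of the following cases:*

1. *$\delta\le\max\{1/N,e^{-d}\}$, for all $K$ and $\Delta$;*
2. *$e^B\ge d^6K$ and $\Delta^2\le1/\log d$, for all $\delta\le1/20$.*

In the first case $\Lambda\le2\log(1/\delta)$, so Theorems 2 and 3 match. The second case uses a refined estimator, given in Appendix D.

**Remark.** These lower bounds are specific to static allocations. Run $\texttt{BAI-Ladder}(1,\delta/2)$ and keep the arms estimated to be within $1$ of the leader. With probability $1-\delta/2$, they include the best arm and have range at most $2$. A second run on them gives a total of $O(d\Lambda(\Phi+\Delta^{-2}))$ actions. This is the familiar effect of a pilot phase (Jun et al., 2021).

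### 5.3 Sample Complexity - Limited Repetition

Theorem 2, applied with actions of size $\min\{K,R+1\}$, gives
$$T(\mathcal A,K,R)\le\frac{Cd\Lambda}{\Delta^2}\Big(B+\frac{e^B}{\min\{K,R\}}\Big).$$
The next theorem shows that a larger $K$ cannot compensate for a small $R$.

**Theorem 4.** *Let $0<\gamma<1$, $B\ge6$ and $d\ge C_\gamma e^{\gamma B}$. There is a set $\mathcal A\subset\mathbb R^d$ of at most $C_\gamma de^B$ arms such that, for all $K$ and $R$,*
$$T(\mathcal A,K,R)\ge c_\gamma\,\frac{d\,e^{(1-\gamma)B}}{R\,\Delta^2}\log\frac1\delta.$$

The proof is in Appendix C, and its idea is as follows. The blocks of Theorem 3 no longer suffice, because distinct arms of one block can act as copies of each other. We instead take about $e^B$ arms and draw the weak set from a family whose indicators span only $O_\gamma(e^{\gamma B})$ dimensions. The family is built so that every large fixed set very probably contains a constant fraction of strong arms. Enlarging an action then adds strong arms at a rate comparable to weak ones, and the weak arms still almost never win.

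## 6 Conclusion

In the worst case, larger queries speed up a static allocation by a factor of order $\min\{K,e^B/B\}$. In high dimension, all but a factor $e^{o(B)}$ of this gain requires repeated arms. The gain therefore rests on the MNL prediction that duplicating an option raises its chance of being chosen, which Debreu (1960) criticized. A designer who does not trust that prediction cannot count on the speedup.

We have not determined the rate for $d\ll B^3$. Outside the two cases of Corollary 1, our bounds can differ by the factor $\Lambda/\log(1/\delta)$. The complexity without repetition when $d$ is polynomial in $B$ also remains open.

# Supplementary Material

## A Confidence Bound

We prove Theorem 1.

**The error law.** Condition on the pilots. If they select no rung, use an arbitrary fixed rung to define $Z$. Extend the main sample at the chosen rung $h$ to an infinite independent sequence with win probability $\rho=\sigma(x+h)$.

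By Poisson thinning, wins and losses form independent Poisson processes of rates $\rho$ and $1-\rho$. Thus $G_+=\rho t_+$ and $G_-=(1-\rho)t_-$ are independent $\mathrm{Gamma}(k,1)$ variables. Put $Z=\log(G_-/G_+)$. Its law does not depend on the pilots, and $\hat x=x+Z$ whenever the procedure does not fail. For $|\lambda|\le k/2$, the product formula for the gamma function gives
$$\mathrm Ee^{\lambda Z}=\frac{\Gamma(k+\lambda)\Gamma(k-\lambda)}{\Gamma(k)^2}=\prod_{i\ge k}\Big(1-\frac{\lambda^2}{i^2}\Big)^{-1}\le\exp\Big(\frac43\lambda^2\cdot\frac2k\Big)\le e^{3\lambda^2/k}.$$

**The failure probability.** Suppose $|x|\le B$. For a rung $h$ of sample size $n_h$, let $\mu_h=n_h\sigma(-|x+h|)$ be the expected count of the rarer outcome.

Some rung has $\mu_h\ge16k$. To see this, let $H=\log(K-1)$. The $h_i$ run from $-H$ to $H$ in steps of at most $2\log2<2$.

- If $|x|\le H$, some $h_i$ is within $1$ of $-x$, so some inner rung is within $2$ of $-x$. It has $\mu_h\ge150k\,\sigma(-2)\ge16k$.
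- If $|x|>H$, one end rung has $|x+h|\le B-H$. It has $\mu_h\ge n_he^{H-B}/2\ge16k$.

By Chernoff's bound, this rung fails the pilot test with probability at most $2e^{-2k}$.

Call a rung *bad* if $\mu_h<2k$. A bad rung passes the pilot test with probability at most
$$\Big(\frac{e\mu_h}{8k}\Big)^{8k}\le\frac{\mu_h}{2k}\,e^{-3k}.$$
The inner rungs are $1$-separated, so their values $\mu_h/(2k)\le75e^{-|x+h|}$ sum to at most $150/(1-e^{-1})<238$. Bad end rungs contribute at most $2$ more. Hence a bad rung is selected with probability at most $240e^{-3k}$.

If the selected rung is not bad, its independent main sample has fewer than $k$ wins or $k$ losses with probability at most $2e^{-k/4}$. The three probabilities sum to at most $244e^{-k/4}$. ∎

## B Sample Complexity: Lower Bound

We prove Lemma 2. Hiding an arm with nearly orthogonal features is a known technique (Dong et al., 2019; Lattimore et al., 2020). The last step is the usual change of measure (Kaufmann et al., 2016).

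**The arms.** Let $d'=d-\dim\mathcal F\ge d/2$. Draw independent uniform vectors $z_x\in\{\pm1/\sqrt{d'}\}^{d'}$ for $x\in X$. By Hoeffding's inequality, some distinct $x,y$ have $|\langle z_x,z_y\rangle|>1/B$ with probability at most $|X|^2e^{-d'/(2B^2)}<1$. Fix a choice with no such pair.

Let $\phi(x)$ list the values at $x$ of a basis of $\mathcal F$. Arm $x$ has features $(\phi(x),z_x)$, and arm $o$ is the zero vector.

**The utilities.** Given $(v,U,p)$, set $u(o)=0$ and
$$u(x)=v(x)-3+(3-v(p))\langle z_p,z_x\rangle,\qquad u^\pm=u\pm\Delta\mathbf 1_U.$$
These functions are linear in the features. We have $u(p)=0$. Since $|3-v(p)|\le B$, every $x\in X\setminus\{p\}$ satisfies
$$v(x)-4\le u(x)\le v(x)-2.\tag{2}$$
Both $u^+$ and $u^-$ therefore have range at most $b+5=B$. Their best arms are $p$ and $o$, respectively, each with lead $\Delta$. So both are admissible.

**Information in one action.** Conditional on whether the winner lies in $U$, its law is the same under $u^+$ and $u^-$. If $W_0W_1=0$, the two outcome laws coincide.

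Otherwise, the log-odds that the winner lies in $U$ are $\zeta\pm\Delta$, where $|\zeta-\log(W_1/W_0)|\le4$ by (2). The divergence between two Bernoulli laws is the Bregman divergence of $\log(1+e^z)$ between their log-odds. Using $|(\log\sigma')'|\le1$ and $\sigma'(\log(W_1/W_0))=J(S)$, we get
$$\mathrm{KL}(\mathrm P^+_S\,\|\,\mathrm P^-_S)\le2\Delta^2\max_{|z-\zeta|\le\Delta}\sigma'(z)\le2e^5\Delta^2J(S)\le300\Delta^2J(S).\tag{3}$$

**Change of measure.** Take a $\delta$-correct static algorithm with worst-case expected stopping time $T<\infty$, and let $n=\lfloor2T\rfloor$. Let $E$ be the event that it stops by time $n$ and returns $p$. Markov's inequality gives $\mathrm P^+(E)\ge1/2-\delta\ge0.45$, while $\mathrm P^-(E)\le\delta$.

Generate outcomes for its first $n$ actions $S_1,\dots,S_n$, even if it stops earlier. These outcomes and its internal randomness $\omega$ determine $E$. The chain rule, (3) and data processing give
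$$300\Delta^2\sum_{t=1}^n\mathrm E_\omega J(S_t)\ge0.45\log\frac1\delta-\log2\ge0.2\log\frac1\delta.$$
This holds for every triple $(v,U,p)$. Because the algorithm is static, its actions are independent of the triple. Averaging over the prior bounds the left side by $300\Delta^2n\eta\le600\Delta^2T\eta$, which proves the lemma. ∎

## C Sample Complexity: Limited Repetition

We use the sort function of Ambainis (2006), whose powers have low degree but are hard to make constant (see O'Donnell et al., 2014). Turning such functions into low-rank matrices goes back to Nisan and Wigderson (1995). Lovett et al. (2022) use sunflowers to analyze compositions of this kind.

### C.1 A low-dimensional family of weak sets

On $\{\pm1\}^4$, define
$$f_1(z)=\tfrac12(z_1z_2+z_2z_3+z_3z_4-z_1z_4).$$
This equals $z_1z_2$ if $z_1=z_3$ and $z_3z_4$ otherwise, so it takes values $\pm1$. Let $f_\ell$ apply $f_1$ to four copies of $f_{\ell-1}$ on disjoint variables. It has $\nu=4^\ell$ variables and degree at most $2^\ell$.

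**Lemma 3.** *Fixing fewer than $3^\ell$ variables leaves $f_\ell$ nonconstant.*

*Proof.* Consider $f_1$. If two cyclically adjacent variables are fixed, the product of the other two survives as a monomial. If two opposite variables are fixed, $f_1$ becomes one of the remaining variables, up to sign.

For $\ell>1$, at most two of the four copies of $f_{\ell-1}$ have $3^{\ell-1}$ or more fixed variables. By induction, two copies can independently take either value. Complete the other two arbitrarily and apply the case $\ell=1$. ∎

Let $q\ge\nu$ be prime. Let $\mathcal C\subseteq\mathbb F_q^\nu$ be the Reed–Solomon code obtained by evaluating all polynomials of degree less than $3^\ell$ at $\nu$ distinct points. It has $q^{3^\ell}$ words, and distinct words agree in fewer than $3^\ell$ positions. Draw independent uniform signs $\xi_{i,y}$ for $i\in[\nu]$ and $y\in\mathbb F_q$. Define the random set
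$$Y=\{x\in\mathcal C:f_\ell(\xi_{1,x_1},\dots,\xi_{\nu,x_\nu})=-1\}.$$

**Lemma 4.** *There is a constant $A_\ell$, independent of $q$, such that every fixed $Q\subseteq\mathcal C$ satisfies*
$$\mathrm E\,\frac{|Q|}{1+|Q\setminus Y|}\le A_\ell.$$

*Proof.* Identify a word $x$ with the set $\{(i,x_i):i\in[\nu]\}$. A *sunflower* is a family of sets whose pairwise intersections all equal one set, its core. The Erdős–Rado (1960) lemma states that any family of more than $\nu!(t-1)^\nu$ distinct sets of size $\nu$ contains a sunflower of $t$ sets.

Let $s=|Q|$ and $t=\lfloor(s/(2\cdot\nu!))^{1/\nu}\rfloor$. If $t<2$, then $s$ is bounded in terms of $\ell$ and we are done. Otherwise, remove sunflowers of $t$ words from $Q$ as long as at least $s/2$ words remain. The removed sunflowers cover more than $s/2$ words.

Fix one of them and condition on the signs indexed by its core. The core has fewer than $3^\ell$ elements. By Lemma 3, each of the $t$ words lies outside $Y$ with conditional probability at least $2^{-\nu}$. These events are conditionally independent, since the words are disjoint outside the core. By Chernoff's bound, at least $2^{-\nu-1}t$ of them occur, except with probability $\exp(-2^{-\nu-3}t)$.

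A union bound over at most $s$ sunflowers gives $|Q\setminus Y|\ge2^{-\nu-2}s$, except with probability $s\exp(-2^{-\nu-3}t)$. The expectation is therefore at most
$$2^{\nu+2}+s^2\exp(-2^{-\nu-3}t).$$
This is bounded uniformly in $s$, because $t$ grows like $s^{1/\nu}$. ∎

### C.2 Proof of Theorem 4

**The template.** Choose $\ell$ with $(2/3)^\ell\le\gamma$. Let $q_0=\nu\lceil e^{B/3^\ell}\rceil$ and choose a prime $q\in[q_0,2q_0]$. Then
$$e^B\le|\mathcal C|\le C_\gamma e^B,\qquad D:=2^\nu q^{2^\ell}\le C_\gamma e^{\gamma B}.$$
Taking the constant in the hypothesis large enough gives $d\ge2D$. Put $m=\lfloor d/(2D)\rfloor\ge d/(4D)$ and $X=[m]\times\mathcal C$.

Let $\mathcal F$ be spanned by the indicators of the sets
$$\{i\}\times\{x\in\mathcal C:x_I=y\},\qquad i\in[m],\quad I\subseteq[\nu],\quad|I|=2^\ell,\quad y\in\mathbb F_q^I.$$
This space contains the constants and has dimension at most $mD\le d/2$. Also $\log|X|\le\log d+B+C_\gamma$, so a large enough constant in the hypothesis ensures $8B^2\log|X|<d$.

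**The prior.** Independently draw $\xi$, a uniform $j\in[m]$ and a uniform $x^*\in\mathcal C$. Write $\mathrm E_0$ for expectation under this product law. The prior is this law conditioned on $x^*\in Y$, with
$$U=\{j\}\times Y,\qquad p=(j,x^*),\qquad v=-b\mathbf 1_U.$$
Since $f_\ell$ has degree at most $2^\ell$, the function $\mathbf 1_Y$ is a sum of functions that each depend on at most $2^\ell$ coordinates. Hence $\mathbf 1_U$ and $v$ belong to $\mathcal F$. The conditioning event has probability at least $2^{-\nu}$, as $f_\ell$ is nonconstant.

**The information bound.** Fix an action $S$ with multiplicities at most $R$. Let $Q_i=\{x:(i,x)\in S\}$, and write $s_i=|Q_i|$ and $s=\sum_is_i$. If $s=0$ then $J=0$, so assume $s>0$. We have
$$W_1\le R\big(s_je^{-b}+\mathbf 1\{x^*\in Q_j\}\big),\qquad W_0\ge s-s_j+|Q_j\setminus Y|.$$
Since $W_0$ is a nonnegative integer, $J\le2W_1/(1+W_0)$.

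Substitute the two bounds and remove the conditioning, at the cost of a factor $2^\nu$. Then average over $x^*$, using $1/|\mathcal C|\le e^{-b}$. This yields
$$\mathrm EJ(S)\le\frac{2^{\nu+2}Re^{-b}}m\sum_{i=1}^m\mathrm E_0\,\frac{s_i}{1+s-s_i+|Q_i\setminus Y|}.$$
At most one index has $s_i>s/2$, and its term is at most $A_\ell$ by Lemma 4. Every other term is at most $2s_i/s$, and these sum to at most $2$. Therefore
$$\mathrm EJ(S)\le\frac{2^{\nu+2}(A_\ell+2)Re^{-b}}m\le\frac{C_\gamma R\,e^{-(1-\gamma)B}}d.$$
The bound does not depend on the size of $S$. Lemma 2 completes the proof. ∎

## D Sample Complexity: Moderate Confidence

Utilities within one half of the range are comparatively cheap to compare. After these comparisons only one offset remains unknown, so the expensive estimates need no union bound over arms.

**Theorem 5.** *For $B\ge2$ and every arm set,*
$$T(\mathcal A,K,K)\le Cd\Phi\Big(\frac{\log(1/\delta)}{\Delta^2}+\log d\Big)+Cd^3\Big(B+\frac{e^{B/2}}K\Big)\frac{\log(d/\delta)}{\Delta^2}.$$

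*Proof.* Let $\epsilon=\Delta/2$. Collect the data of $\texttt{BAI-Ladder}$ with $k=\lceil C(\epsilon^{-2}\log(1/\delta)+\log d)\rceil$. In addition, call $\texttt{Ladder}(a,a',B/2,k')$ on every pair among the at most $4d$ arms $a_j,a'_j$, with $k'=\lceil Cd\epsilon^{-2}\log(d/\delta)\rceil$. This allocation is static and has the stated size.

Put $\epsilon'=\epsilon/(12\sqrt{2d})$. By Theorem 1 and (1), the following both hold for the additional calls, except with probability $\delta/2$:

- every call on a pair whose utilities differ by at most $B/2$ succeeds;
- every successful call has error at most $\epsilon'$.

Condition on additional data with these properties. In the graph of successful pairs, the upper and lower halves of the utility range each form a clique. The graph thus has at most two components, each of diameter at most $3$. Summing estimates along shortest paths from a root determines the utilities within each component to accuracy $3\epsilon'$, relative to that root.

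Consequently the vector $\mathbf x=(u(a_j)-u(a'_j))_{j\le2r}$ can be written as
$$\mathbf x=\tilde{\mathbf x}+y\,\mathbf s+\mathbf e,\qquad\|\mathbf e\|_2\le6\epsilon'\sqrt{2d}=\epsilon/2.$$
Here $\tilde{\mathbf x}$ is known and $y$ is the unknown difference between the roots. The known vector $\mathbf s\in\{0,\pm1\}^{2r}$ records which pairs cross between components, and in which direction. It is zero if there is one component.

Let $\Pi$ be the orthogonal projection onto the span of $\mathbf s$. Replace the main estimates $\hat{\mathbf x}$ by $\bar{\mathbf x}=\tilde{\mathbf x}+\Pi(\hat{\mathbf x}-\tilde{\mathbf x})$. If no main call fails, then
$$\bar{\mathbf x}-\mathbf x=\Pi\mathbf Z-(I-\Pi)\mathbf e.$$
The projection has rank at most one and is independent of $\mathbf Z$. By Theorem 1 and (1), except with probability $\delta/2$, no main call fails and $\|\Pi\mathbf Z\|_2\le\epsilon/2$. Then $\|\bar{\mathbf x}-\mathbf x\|_2\le\epsilon$. By Lemma 1, $\hat\theta=V^{-1}\sum_j\bar x_jg_j$ estimates every utility difference within $\epsilon$, and so identifies the best arm. ∎

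In the second case of Corollary 1, we have $d^3B\le e^B/K$, $d^3\le e^{B/2}$ and $\log(d/\delta)\le2d\log(1/\delta)$. Together with $\log d\le\Delta^{-2}$, these make both terms of Theorem 5 at most $Cd\Phi\log(1/\delta)/\Delta^2$. This matches Theorem 3 and completes the proof of the corollary. ∎
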